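\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DA}{\textit{Do-All}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\plog}{\operatorname{polylog} p}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{Doing-it-All with Optimal Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \DA\ problem, $p$ crash-prone processors must perform $t$ independent and idempotent tasks.
We study it in a synchronous message-passing system with unreliable multicast and no limit on message length.
The \emph{effort} of an algorithm is its work (available processor steps) plus the number of its point-to-point messages.
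We give a constructive deterministic algorithm with effort $\cO(t+p\log p/\log\log p)$ for any unknown number $f<p$ of crashes.
For $t\ge p$ this matches the known lower bound on work alone, so both the work and the effort are optimal.
The best earlier bounds known to us for arbitrarily many crashes were $\cO(t+p\log^2p)$ for deterministic work and $\cO(t+p^{1+\varepsilon})$ for effort.
We also show that, for $t\ge p$ and $D\ge2$, a deterministic algorithm that tolerates $p-1$ crashes with at most $Dp$ messages has work $\Omega(p\log p/\log D)$.
\end{abstract}

\section{Introduction}

Processors that share a collection of tasks must find out which tasks their crashed colleagues have left undone.
They can do so by exchanging messages, or they can avoid the question by repeating tasks.
The \DA\ problem of Dwork, Halpern and Waarts~\cite{DHW} captures this choice: $p$ synchronous processors have to perform $t$ tasks while an adversary crashes up to $p-1$ of them.
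We charge an algorithm for its \emph{work}~$\cW$, which counts every step available to a processor, busy or idle~\cite{KS}, and for its number of messages~$\cM$.
The sum $\cW+\cM$ is the \emph{effort}.

Chlebus, G\k{a}sieniec, Kowalski and Schwarzmann~\cite{CGKS} obtained work $\cO(t+p\log^2p)$ for a known bound~$f$ on crashes, and effort $\cO(t+p^{1.77})$ for unknown~$f$.
Both algorithms rely on permutations that are only shown to exist.
They asked whether effort $\cO(t+p\plog)$ can be achieved against $p-1$ crashes by a \emph{constructive} algorithm, that is, one whose code can be generated in time polynomial in $p$ and~$t$.
They also pointed to the gap between their bounds and the lower bound $\Omega(t+p\log p/\log\log p)$ on work~\cite{CK04,GRS}.
We answer the question and close the gap.

\paragraph{Our results.}
We use the model of~\cite{CGKS}, in which a message may carry the whole state of its sender.
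\begin{itemize}
\item[\sf I.]
We give a constructive deterministic algorithm that solves \DA\ with effort
\[
\cO\Bigl(t+\frac{p\log p}{\log\log p}\Bigr)
\]
for any unknown $f<p$ (Theorem~\ref{thm:main}).
For $t\ge p$, its work and its effort are asymptotically optimal among deterministic algorithms that tolerate $p-1$ crashes.
\item[\sf II.]
For $t\ge p$ and $D\ge2$, any such algorithm with at most $Dp$ messages has work $\Omega(p\log p/\log D)$ (Theorem~\ref{thm:lower}).
In particular, for $t=p$, no algorithm with $\cO(p)$ messages attains the effort in~{\sf I}.
\end{itemize}
The hidden constants in~{\sf I} are very large.

The main difficulty is already present for $t=p$ and $f=p/2$.
Only $\cO(\log p/\log\log p)$ rounds are then available.
Within our message budget this is the time of a single global exchange of knowledge, yet the outstanding tasks must be reassigned about that many times.
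We therefore overlap reassignment with communication.
Responsibility for a task spreads along a tree embedded in an expander.
News that the task is complete spreads faster, and cancels most of the tree before anyone acts on it.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|}
\hline
Paper & Work $\cW$ & Messages $\cM$ & Remarks\\
\hline\hline
\cite{DMY} & $\cO(t+p^2)$ & $\cO(p^2)$ & \\
\cite{CGKS} & $\cO(t+p\log^2p)$ & $\cO((\frac{p}{p-f})^{3.31}\cW)$ & nonconstructive, known $f$\\
\cite{CGKS} & $\cO(t+p^{1.77})$ & $\cO(t+p^{1.77})$ & nonconstructive\\
\cite{GKS} & $\cO(t+p\log^3p)$ & $\cO(p^{1+\varepsilon})$ & nonconstructive\\
\cite{FG} & $\cO((t+p)\log p)$ & all-to-all rounds & $p-f=\Omega(p)$, short messages\\
\hline
This paper & $\cO(t+\frac{p\log p}{\log\log p})$ & $\cO(t+\frac{p\log p}{\log\log p})$ & constructive, unknown $f<p$\\
\hline
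\end{tabular}
\caption{Deterministic solutions of \DA\ without reliable multicast.}
\label{tab}
\end{table}

\paragraph{Previous and related work.}
Table~\ref{tab} lists the closest results.
Georgiou, Kowalski and Shvartsman~\cite{GKS} reduced the effort to $\cO(t+p^{1+\varepsilon})$ by means of gossip.
Kowalski, Musia\l\ and Shvartsman~\cite{KMS} supplied explicit permutations for algorithms of that kind.
Chlebus and Kowalski~\cite{CK06b} solved gossip in polylogarithmic time with $p\plog$ messages, and we use their algorithm once few processors remain.
Work $\cO(t+p\log p/\log\log p)$ was known for perfectly balanced schedules, against linearly bounded adversaries~\cite{CK04} or with a load-balancing oracle~\cite{GRS}.
Recently Fischer and Gelles~\cite{FG} gave an algorithm with $\cO(\lceil t/p\rceil\log p)$ rounds when a constant fraction of the processors survives.
Their messages have $\cO(\log p)$ bits, a feature our algorithm lacks.

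Several of our ingredients have precedents.
From~\cite{CGKS} we take flooding over Ramanujan graphs combined with fixed task orders, the separate treatment of calm periods, and the view of notifications as tasks.
Enlarging the set of processors responsible for a task as tasks become scarce is also the principle of the covering families of~\cite{FG}.
Our overlay is the graph of a left-right Cayley complex, as in Dinur et al.~\cite{DELLM}.
Representing a node by a majority of a set of nodes is standard in almost-everywhere communication~\cite{DPPU,BM}.
We also use polynomial designs~\cite{NW}, universal hashing~\cite{CW}, a combination of an expander with a small extractor in the spirit of~\cite{GW}, renaming by bisection~\cite{CHT}, and allocation by descending a tree~\cite{KS}.
The proof of~{\sf II} is in the spirit of the lower bound for gossip in~\cite{CK06a}.

\paragraph{Document structure.}
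Section~\ref{sec:model} gives the model and the facts we cite.
Sections~\ref{sec:graphs} and~\ref{sec:rules} treat communication and task selection in an abstract network.
Section~\ref{sec:many} runs this network while many processors survive, and Section~\ref{sec:few} deals with few survivors.
The theorems are proved in Section~\ref{sec:effort} and discussed in Section~\ref{sec:end}.

\section{Model and Technical Preliminaries}
\label{sec:model}

\paragraph{Processors and failures.}
The processors have identifiers $1,\dots,p$ and know $p$ and~$t$.
In a round, a processor may send messages to any processors, receive the messages sent to it in that round, compute locally, and perform one task.
Tasks may be repeated and performed in any order.
An adaptive adversary crashes at most $p-1$ processors.
If a processor crashes while sending, an arbitrary subset of its messages arrives.
A processor that has not crashed is \emph{live}, and the \emph{population} is the number of live processors.

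\paragraph{Correctness and performance.}
Every task must be performed, and every processor must halt or crash.
The algorithm \emph{terminates} when the latter has happened.
Work is the sum of the populations over all rounds up to termination.
Thus, as in~\cite{CGKS}, halted processors are charged until everybody has stopped.

\paragraph{Conventions.}
We write $\lg$ for $\log_2$ and $\plog$ for $(\lg p)^{\cO(1)}$.
We assume that $p$ exceeds a suitable constant, since otherwise each processor can perform every task.
Let
\[
T=\lceil\lg p/\lg\lg p\rceil,\qquad d=\Theta(T^{1/50}),\qquad \lambda=2/\sqrt d,
\]
where $d-1$ is a prime congruent to $1$ modulo~$4$.
Every polylogarithmic quantity is at most a constant power of~$d$.
Hidden constants may depend on constants chosen earlier, but never on $p$ or~$t$.

\paragraph{Known constructions.}
The objects in the next three facts can be constructed in polynomial time.

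\begin{fact}[\cite{LPS}]\label{f:lps}
Let $\ell,r\equiv1\pmod4$ be distinct primes, with $r>2\sqrt\ell$ and $\ell$ a square modulo~$r$.
The group $\mathrm{PSL}_2(\mathbb F_r)$ has a symmetric set of $\ell+1$ generators such that all eigenvalues of its Cayley graph, except the largest, have absolute value at most $2\sqrt\ell$.
\end{fact}

\begin{fact}[\cite{GUV}, extractors with error $1/2$]\label{f:guv}
Fix $\alpha\in(0,1)$.
For $2\le z\le B$, each of $B$ objects can be given $(\log 2B)^{\cO(1)}$ values from a set of size at least $(z/2)^{1-\alpha}$, so that the values of any $z$ objects cover at least half of this set.
\end{fact}

\begin{fact}[\cite{CK06b}; see also {\cite[Section~1]{CGKS}}]\label{f:gossip}
Processors numbered $1,\dots,N$ can gossip deterministically in $(\log 2N)^{\cO(1)}$ rounds with $N(\log 2N)^{\cO(1)}$ messages, under any number of crashes.
That is, every survivor learns the input of every survivor.
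\end{fact}

We apply Fact~\ref{f:lps} with $\ell=d-1$ and $r\equiv1\pmod{4\ell}$, so that $\ell$ is a square modulo $r$ by quadratic reciprocity.
By the Siegel--Walfisz theorem, such a prime exists in $[x,2x]$ whenever $x\ge p^{1/7}$.
Hence any order between $\sqrt p$ and $p$ can be matched within a constant factor, from above or from below.

Let $M$ be a doubly stochastic operator on $n$ points, with norm at most $\mu$ on functions of mean zero.
Let $F$ be a set of $\alpha n$ points.
Since $\|M1_F-\alpha\|_2^2\le\mu^2|F|$, we have
\begin{align}
|\{w:M1_F(w)>\theta\}|&\le(2\mu/\theta)^2|F| &&\text{if }\alpha\le\theta/2,\label{e:many}\\
|\{w:M1_F(w)=0\}|&\le\mu^2n/\alpha &&\text{if }\alpha>0.\label{e:none}
\end{align}
If $M$ is symmetric, its restriction to $F$ has norm at most $\alpha+\mu$.
For a walk from a uniformly random point this gives
\begin{equation}\label{e:walk}
\Pr[\text{a walk of $k$ steps lies entirely in }F]\le\alpha(\alpha+\mu)^k .
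\end{equation}

\section{Graphs and Communication}
\label{sec:graphs}

Let $\Gamma$ be a group from Fact~\ref{f:lps}, with a set $S$ of $d$ generators and with order $n$, where $p/\plog\le n\le p/d^2$.
Its elements are \emph{nodes}.
The \emph{overlay} joins $w$ to $\sigma w$ and to $w\sigma$, for all $\sigma\in S$.
We write $S^k$ for the set of words of length $k$, and let a word act as its product.
Multiplication by a random word of $S^k$, on either side, has norm at most $\lambda^k$ on functions of mean zero.
The distance $\dist$ is measured using \emph{left} multiplications only.
All distances are $\cO(T)$.

Left and right multiplications commute, so a left path can be shifted to the right to avoid an obstacle.

\begin{lemma}\label{l:detour}
For every set $E$ of at most $n/\lg^3p$ nodes there is a set $E'\supseteq E$ of at most $n/d$ nodes such that any $u,v\notin E'$ are joined by an overlay walk of length at most $5\dist(u,v)$ that avoids~$E$.
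\end{lemma}

\begin{proof}
Let $\theta=1/\lg p$ and $E_j=\{w:\Pr_{b\in S^j}[wb\in E]>\theta\}$, so that $E_0=E$.
Let $E'$ consist of the nodes within distance $j/2$ of $E_j$ for some $j\ge0$.
By~\eqref{e:many},
\[
|E'|\le\sum_{j\ge0}2d^{j/2}\cdot4\lambda^{2j}|E|/\theta^2=\cO(n/\lg p),
\]
which is at most $n/d$.

Let $u=u_0,\dots,u_r=v$ be a shortest left path, and choose $b\in S^{2r}$ at random.
Walk from $u$ to $ub$, then through $u_1b,\dots,u_rb$, and finally from $vb$ to~$v$.
The nodes $u$ and $v$ belong to no $E_j$.
No $u_i$ belongs to $E_{2r}$, because $u\notin E'$.
So each of the $5r+1$ nodes of the walk lies in $E$ with probability at most~$\theta$.
As $r=\cO(T)$, we have $(5r+1)\theta<1$.
\end{proof}

\paragraph{The abstract network.}
The network runs for at most $\plog$ \emph{steps}.
In step $s$, an arbitrary set $F_s$ of $\cO(n/d)$ nodes is \emph{faulty}.
The step also has a \emph{weight} $Q_s\in(0,p]$.
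A step consists of a constant number of flooding rounds, then the performance of tasks, and then the same number of flooding rounds.
In a flooding round, every non-faulty node passes all it knows to its non-faulty overlay neighbors.
Nodes never forget, even while faulty, and they may learn additional true facts at any time.

\begin{lemma}\label{l:speed}
For every constant integer $V\ge1$, the number of flooding rounds can be fixed so that in every run there are sets $G_s\subseteq\Gamma\setminus F_s$, each missing $\cO(n/d)$ nodes, with the following property.
If $j<s$, $u\in G_j$, $v\in G_s$ and $\dist(u,v)\le V(s-j)$, then before performing tasks in step $s$, node $v$ knows all that $u$ knew after performing tasks in step~$j$.
\end{lemma}

\begin{proof}
Let $k$ be a large constant.
Call $4k+1$ flooding rounds a \emph{beat}, and use $3V$ beats on each side of the tasks.
Say that $w$ \emph{holds} a fact if $wb$ knows it for more than half of the words $b\in S^k$.

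For an overlay neighbor $w'$ of $w$ and independent random $a,b,b'\in S^k$, consider the following walk of length $4k+1$ from $wb$ to $w'b'$, in which words are added or removed one letter at a time:
\begin{align*}
&wb\to awb\to aw\to awb'\to wb'\to\sigma wb' &&\text{if }w'=\sigma w,\\
&wb\to awb\to aw\to aw\sigma\to aw\sigma b'\to w\sigma b' &&\text{if }w'=w\sigma.
\end{align*}
Each of its nodes has the form $xwy$, where $x$ and $y$ are independent and one of them contains a whole word $a$, $b$ or~$b'$.
As a function of $w$, the probability that this node is faulty in step $s$ is therefore $M1_{F_s}(w)$, for an operator $M$ with $\mu\le\lambda^k$.
By~\eqref{e:many}, it exceeds $1/(16k+8)$ for only $\cO(\lambda^{2k}n)$ nodes~$w$.
Let $E$ collect these nodes over all steps, all $2d$ kinds of neighbors, and all positions on the walk.
For $k$ large enough, $|E|\le n/\lg^3p$.

For $w\notin E$, each such walk meets $F_s$ with probability at most $1/4$.
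Suppose that $w$ holds a fact and that $w'$ does not hold it one beat later.
Then for more than a quarter of the pairs $(b,b')$ all the walks are blocked, which is impossible.
So a fact held by a node outside $E$ is held by all its neighbors one beat later.

Take $E'$ from Lemma~\ref{l:detour}.
Let $G_s$ consist of the nodes $u\notin E'$ for which the walk from $u$ to $ub$ avoids $F_s$ for more than half of the words $b\in S^k$.
By Markov's inequality, $G_s$ misses at most $n/d+2(k+1)|F_s|$ nodes.

In the situation of the lemma, $6V(s-j)\ge5\dist(u,v)+1$ beats are available.
Add one more beat on each side of the tasks, so that at least $5\dist(u,v)+2$ are available.
After the first, $u$ holds all that it knew.
After $5\dist(u,v)$ more, $v$ holds it.
In the last beat $v$ learns it, because two majorities of $S^k$ intersect.
\end{proof}

\paragraph{Certified tasks.}
The constants $\rho$ and $V\ge2\rho$ will be fixed in Section~\ref{sec:rules}.

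\begin{definition}
A task is \textbf{certified at $w$} after step $s$ if, for some $j\le s$, some $u\in G_j$ with $\dist(u,w)\le V(s-j)+\rho$ knew it to be complete after performing tasks in step~$j$.
A task is \textbf{public} if it is certified at every node.
\end{definition}

Let a task be certified at $w$ after step~$s$.
The definition and Lemma~\ref{l:speed} give two properties.
\begin{itemize}
\item[(C1)] After step $s+i$ it is certified at all nodes within distance $Vi$ of $w$, for each $i\ge0$.
In particular, it is public after $\cO(T)$ further steps.
\item[(C2)] Every node of $G_{s+1}$ within distance $\rho$ of $w$ knows it to be complete before choosing its tasks in step $s+1$.
\end{itemize}
Certification and the sets $G_s$ appear only in the analysis.

\section{Design of the Task Selection Rules}
\label{sec:rules}

A \emph{job} is a set of $m$ tasks, where $p\le m\le p\plog$.
By adding dummy tasks, which at most doubles $m$, we assume that $nd^2$ divides~$m$.
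Distribute the tasks evenly over the pairs $(w,b)\in\Gamma\times S^2$.
A task of the pair $(w,b)$ has \emph{ends} $w$ and $bw$, and its \emph{home} is~$w$.

\subsection{Tokens}

Choose a constant $k$ and a prime $g$ with
\[
g^2\le d^k\le4g^2,\qquad g\ge\max\{m/n,\ \lg^{200}p\},
\]
and fix an injection $\iota:\mathbb F_g^2\to S^k$.
Let $a^*=\lceil\log_gp\rceil=\cO(T)$.
Each task has a complete $g$-ary tree of \emph{tokens}, with levels $0,\dots,a^*$.
There are at most $p^3$ tokens altogether.
Give each token $y$ its own polynomial $P_y$, of degree at most $3\lg p$ and with coefficients in $\{0,1\}$.

Each token is located at a node.
A root is located at the home of its task, so a node has at most $g$ roots.
If $y$ is located at $w$, then its children are located at the nodes $\iota(\xi,P_y(\xi))\,w$, for $\xi\in\mathbb F_g$.

In the next definition, $Z$ stands for the nodes whose tokens are not attended to in time.

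\begin{definition}
Let $Z\subseteq\Gamma$.
A token $y$ of level $i$ is \textbf{$Z$-pending} if, for each $0\le j\le i$, all tokens of level at most $i-j/400$ in the subtree rooted at the $j$th ancestor of $y$ are located in~$Z$.
\end{definition}

\begin{lemma}\label{l:tokens}
If $|Z|\le n/g^{81}$, then each level has at most $g^{86}|Z|$ tokens that are $Z$-pending.
\end{lemma}

\begin{proof}
For $Y\subseteq\Gamma$, let $\Psi(Y)$ be the set of nodes $w$ with $bw\in Y$ for some $b\in S^k$.
Let $\Phi(Y)$ be the set of nodes for which this holds for more than a fraction $g^{-1/5}$ of the words.
If $|Y|\le n/g$, then~\eqref{e:many} and $d^k\le4g^2$ give
\[
|\Phi(Y)|\le g^{-3/2}|Y|,\qquad|\Psi(Y)|\le g^{5/2}|Y| .
\]

Call a token \emph{exceptional for $Y$} if it is located outside $\Phi(Y)$ and has more than $g^{0.95}$ children located in~$Y$.
From a node outside $\Phi(Y)$, at most $4g^{1.8}$ points of $\mathbb F_g^2$ lead into~$Y$.
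The graphs of two of our polynomials share at most $3\lg p$ points.
So $\lceil g^{0.9}\rceil$ exceptional tokens at one node would cover at least $g^{1.85}-3g^{1.8}\lg p>4g^{1.8}$ such points, which is impossible.
Exceptional tokens are located in $\Psi(Y)$, so there are at most $g^{7/2}|Y|$ of them.

Let $N=g^{86}|Z|$.
We use induction on the level~$i$.
Let $y$ be a pending token of level $i$, with ancestors $y_0=y,y_1,\dots,y_i$.
Put $Y_0=Z$.
For $j\ge1$, put $Y_j=\Phi(Y_{j-1})$ if $y_j$ is located in this set.
Otherwise put $Y_j=\Psi(Y_{j-1})$ and call the index $j$ \emph{wide}.
Then $y_j$ is always located in~$Y_j$.
The sets $Y_0,\dots,Y_j$ are determined by the pattern of wide indices, for which there are $2^j$ possibilities.
Stop at the first $j\ge1$ such that
\begin{itemize}
\item[(a)] $y_j$ is exceptional for $Y_{j-1}$, or
\item[(b)] (a) fails, and at least $j/10+20$ of the indices $1,\dots,j$ are wide.
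\end{itemize}
If we have not stopped at $j$ or earlier, then by induction on $j$,
\begin{equation}\label{e:Y}
|Y_j|\le g^{-1.5j+4(j/10+20)}|Z|=g^{80-1.1j}|Z|\le n/g .
\end{equation}

By~\eqref{e:Y}, the number of tokens $y$ for which we never stop is at most
\[
2^i\cdot g\cdot g^{80-1.1i}|Z|\cdot g^i\le g^{81}|Z| .
\]
The number for which we stop by~(a) is at most
\[
\sum_{j\ge1}2^{j-1}\cdot g^{7/2}\cdot g^{80-1.1(j-1)}|Z|\cdot g^j\le g^{85}|Z| .
\]

Suppose that we stop by (b) at $j$, and let $e=\lceil j/400\rceil$.
Every descendant $y'$ of $y_j$ of level $i-e$ is pending.
Indeed, the conditions for the ancestors of $y'$ up to $y_j$ hold because the subtree of $y_j$ is located in $Z$ down to level $i-e$.
A higher ancestor of $y'$, say the $h$th, is $y_{h+e}$, and $i-e-h/400\le i-(h+e)/400$.
By the induction hypothesis for level $i-e$, there are thus at most $N/g^{j-e}$ possibilities for~$y_j$.

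Fix $y_j$ and the pattern, and descend towards~$y$.
At a wide index $h$, the token $y_h$ is located outside $\Phi(Y_{h-1})$ and is not exceptional, so there are at most $g^{0.95}$ choices of $y_{h-1}$.
This leaves at most $g^{j-j/200-1}$ choices of~$y$.
Hence (b) accounts for at most
\[
\sum_{j\ge1}2^jN g^{\,e-j/200-1}\le N\sum_{j\ge1}(2g^{-1/400})^j\le N/2
\]
tokens.
The three counts add up to at most~$N$.
\end{proof}

\subsection{The rules}

Let $R$ be a power of $d$ with $1\le R\le g^{90}$.
Take a prime $\pi$ between $3R\lg p$ and $6R\lg p$, and consider the functions
\[
h(y)=\bigl((\beta P_y(\xi)+\gamma)\bmod\pi\bigr)\bmod R,\qquad \xi,\beta,\gamma\in\mathbb F_\pi,\ \beta\ne0 .
\]
Two distinct tokens collide under at most a fraction $3\lg p/\pi+1/R\le2/R$ of them.
An \emph{$R$-label} is a pair $(h,z)$ with $0\le z<R$, and it \emph{matches} $y$ if $h(y)=z$.
For a set of $R$ tokens, the number matched by a random label has mean $1$ and second moment at most~$3$.
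By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:labels}
\text{at least a third of the $R$-labels match a member of any given set of $R$ tokens.}
\end{equation}

Let $r_0$ be a constant such that $d^{r_0}$ exceeds the number of $R$-labels for each~$R$.
Choose the constant $\rho$ so that
\[
\delta:=d^{1-\rho}\le g^{-89}d^{-r_0},
\]
and let $V\ge\max\{2\rho,800k\}$.
For each $R$ and each $r_0\le r\le\rho$, assign $R$-labels to the words of $S^r$, one to each word and as evenly as possible.

A node $u$ \emph{works on the job} in step $s$ by applying all of the following $\cO(1)$ rules.
It ignores the tasks that it knows to be complete, together with their tokens.
If fewer objects are available than a rule requests, it takes them all.
Ties are broken in a fixed order.

\begin{description}
\item[List rule.]
List the tasks with home $u$ first, and then the others by the distance from $u$ to their nearer end.
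Perform at least the first $Q_s/(4n)$ of them.
\item[Sharing rule $(r,R)$.]
For each $b\in S^r$, consider the tokens located at $b^{-1}u$ that match the $R$-label of~$b$, and nominate the $d^2$ of lowest level.
Perform the tasks of the $d^5$ nominees of lowest level.
\end{description}
No rule refers to the number of steps that have passed.
This matters because the processors will not know which of their rounds count as steps.

\subsection{Progress in performing tasks}

In this subsection we assume that every node of $G_s$ works on the job in step~$s$, from some step on.
A \emph{stage} is a sequence of at least $T$ consecutive steps of total weight at least~$m$.

\begin{lemma}\label{l:list}
After $\cO(1)$ stages, all but at most $\delta n$ tasks are public.
\end{lemma}

\begin{proof}
Consider $8c$ consecutive stages, for a constant~$c$.
By Markov's inequality, all but $\cO(n/d)$ nodes belong to $G_s$ in steps carrying at least half of the total weight.
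In those steps such a node has the capacity to perform $cm/n$ tasks by the list rule, and by (C2) it skips public tasks.
Suppose that a prefix of its list initially contains at most $cm/n$ tasks that are not public.
Then in the last of those steps the node knows the prefix to be complete.
By (C1), the whole prefix is public $\cO(1)$ stages later.

Applying this to the home tasks leaves a fraction $\cO(1/d)$ of the tasks not public.
Now suppose that this fraction is $\cO(d^{-r})$, for a constant $r\ge1$.
For each node take the prefix of tasks with an end within distance~$r$.
A task belongs to at most $4d^r$ prefixes, so three quarters of the prefixes contain $\cO(m/n)$ tasks that are not public.
After $\cO(1)$ stages, the prefixes of at least $n/2$ nodes are public.
By~\eqref{e:none}, the set $Y$ of nodes at distance more than $r$ from all of these has density $\alpha\le2\lambda^{2r}$.
A task that is still not public has both ends in~$Y$.
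By~\eqref{e:walk}, the fraction of such tasks is at most $\alpha(\alpha+\lambda^2)=\cO(d^{-r-1})$.
Since $m/(\delta n)\le\plog$, a constant number of repetitions suffices.
\end{proof}

Call a token \emph{$a$-open} if its level is at most $a$ and its task is not certified at its location.

\begin{lemma}\label{l:share}
If at most $g^{89}\delta n$ tokens are $a$-open, then $\cO(1)$ steps later at most $\delta n$ nodes have $a$-open tokens.
\end{lemma}

\begin{proof}
Call a node \emph{open} if it has an $a$-open token.
Initially at most $nd^{-r_0}$ nodes are open, and at most $\delta n/g\le nd^{-\rho}$ nodes have more than $g^{90}$ open tokens.
It suffices to show, for $r_0\le r\le\rho$, that $\cO(1)$ steps reduce a bound $nd^{2-r}$ on the number of open nodes to $nd^{1-r}$.

In step $s$, call $u$ \emph{useful} if $u\in G_s$ and $b^{-1}u$ is open for at most $d^3$ words $b\in S^r$.
The average number of such words is at most $d^2$, so all but $\cO(n/d)$ nodes are useful.
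By (C2), every token of level at most $a$ that a useful node nominates under rule $(r,R)$ is open.
There are at most $d^5$ such nominees, so the node performs the tasks of all of them.
By~\eqref{e:many}, for all but $\cO(nd^{-r-1})$ nodes $w$, the node $bw$ is useful for at least $99\%$ of the words $b\in S^r$.

Let such a node $w$ have at most $dR$ open tokens.
At most a fraction $1/d$ of the $R$-labels match more than $d^2$ of these tokens.
At most $2\%$ of the labels have no word $b$ with $bw$ useful.
For each of the remaining labels, the tasks of all open tokens at $w$ that it matches become certified at $w$ in this step.
By~\eqref{e:labels}, fewer than $R$ open tokens remain at~$w$.

Apply this in consecutive steps to the values of $R$ in decreasing order, ending with $R=1$.
The number of nodes left open is at most $nd^{-\rho}+\cO(nd^{-r-1})\le nd^{1-r}$.
\end{proof}

\begin{proposition}\label{p:job}
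After $\cO(1)$ stages, all tasks of the job are public.
\end{proposition}

\begin{proof}
We find steps $s_0<s_1<\dots<s_{a^*}$, with $s_{a+1}-s_a=\cO(1)$, such that the set $X_a$ of nodes having $a$-open tokens after step $s_a$ has size at most~$\delta n$.
Lemma~\ref{l:list} provides~$s_0$.
Given $s_0,\dots,s_a$, let $Z=X_0\cup\dots\cup X_a$.
Then $|Z|\le g\delta n$, so Lemma~\ref{l:tokens} applies.

Let $y$ be a token of level $i+1\le a+1$ whose parent is not $Z$-pending.
For some $j$, the subtree of the $j$th ancestor of the parent contains a token $y'$ of level $i'\le i-j/400$ that is located outside~$Z$.
Their common task is certified at the location of $y'$ after step~$s_{i'}$.
The locations of $y$ and $y'$ are at distance at most
\[
k(2j+1)\le k\bigl(800(a-i')+1\bigr)\le V(s_a+1-s_{i'}).
\]
By (C1), $y$ is not open after step $s_a+1$.

So at that time every $(a+1)$-open token is either the root of a task that is not public, or a child of a pending token.
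Their number is at most $\delta n+(a+1)g^{87}|Z|\le g^{89}\delta n$.
Lemma~\ref{l:share} now provides $s_{a+1}$.

Finally let $Z=X_0\cup\dots\cup X_{a^*}$.
A task with all its tokens in $Z$ would have $g^{a^*}\ge p>g^{86}|Z|$ pending tokens of level~$a^*$, contrary to Lemma~\ref{l:tokens}.
So every task is certified somewhere after step $s_{a^*}=s_0+\cO(T)$, and (C1) completes the proof.
\end{proof}

\section{An Algorithm for Many Survivors}
\label{sec:many}

Let $p\le t\le p\plog$, and let $q_0=p/d^J$ for a constant integer $J\ge1$.
We describe procedure \textsc{Teams}, which runs for $\tau_0=\Theta((t+pT)/q_0)\le\plog$ rounds.
It interleaves $J$ networks, one for each $q\in\{p/d,p/d^2,\dots,q_0\}$.
Network $q$ has $n=\Theta(q/d^6)$ nodes and is meant for populations in $(q,dq]$.

\subsection{Simulating a network}

\begin{lemma}\label{l:lists}
One can construct a list of at most $d^3$ nodes for each processor, so that the lists of any $q/2$ processors cover all but at most $n/d$ nodes.
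\end{lemma}

\begin{proof}
For a large constant $k$, take a graph from Fact~\ref{f:lps} with $n'$ vertices, where $p\le n'd^k=\cO(p)$.
Since $p/q\le\plog$, we may assume that $n'd^k(2\lambda)^k<q/4$.
Identify the processors with distinct walks $(v_0,\dots,v_k)$.
The \emph{block} $(v,i)$ consists of the $d^k$ walks with $v_i=v$.
Let $z=\lceil q/(4(k+1)n')\rceil$, so that $d^{k/2}\le z\le d^k$.
Apply Fact~\ref{f:guv} in each block, with $\alpha=1/(2k)$.
The set of values has size at least $z/d$.
Give each processor the pairs $(v_i,y)$, where $0\le i\le k$ and $y$ is one of its values in block $(v_i,i)$.

Fix $q/2$ processors, and call $v$ \emph{rich} if some block $(v,i)$ contains at least $z$ of them.
At most $q/4$ of their walks visit a vertex that is not rich, so at least $q/4$ visit only rich vertices.
By~\eqref{e:walk}, more than a fraction $\lambda$ of the vertices are rich.
These processors therefore cover at least a fraction $\lambda/2$ of all pairs.

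There are $\Omega(q/d)\ge n$ pairs.
Map them onto $\Gamma$ as evenly as possible, so that at least a fraction $\lambda/4$ of the nodes is covered.
Finally replace each node $w$ by the nodes $bw$, for $b\in S^2$.
By~\eqref{e:none}, at most $4\lambda^3n\le n/d$ nodes remain uncovered.
A list has at most $(k+1)(\log d)^{\cO(1)}d^2\le d^3$ entries.
\end{proof}

A processor is a \emph{member} of the nodes on its list.
The \emph{circle} of a node $u$ consists of the members of $u$ and of its overlay neighbors.
A processor belongs to at most $3d^4$ circles.
Nodes whose circles have more than $d^5p/n$ processors are not simulated; there are at most $3n/d$ of them.

Time is divided into \emph{periods}.
A period that begins in round $\tau$ has $\lceil\max\{\tau,T\}/\sqrt T\rceil$ rounds, so there are $\cO(\sqrt T\log\log p)$ periods.
In every period, each network goes through the following four parts.

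\begin{description}
\item[Roll call.]
Each circle is cut into nested segments of sizes $d,d^2,\dots$, until one segment is the whole circle.
There are $\cO(1)$ sizes.
For each size in turn, every processor still taking part greets its whole segment, itself included.
A processor that receives more than $d^{12}$ greetings leaves this roll call.
A processor that completes the roll call of $u$ keeps the last senders as its \emph{roster}.
For $u$ and for each neighbor of $u$, it regards the smallest member of that node on the roster as the node's \emph{leader}.
It acts as the leader of $u$ if it regards itself as such.

\item[Recruitment.]
There are passes $\kappa=1,\dots,d^8$.
In each pass, for $i=1,\dots,d^3$ in turn, every processor not yet accepted in this network applies to the leader of the $i$th node on its list, if it has a roster for that node.
A leader accepts applicants as \emph{workers} while it has fewer than~$\kappa$.

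\item[Steps.]
The rest of the period is filled with steps of $\cO(1)$ rounds each.
A leader takes part as long as it has at least $d^5$ workers.
It floods to the leaders of neighboring nodes.
For each job on which it works, it divides the $\cO(d^5)$ tasks of the sharing rules among its workers, and gives each worker one task of the list rule.
Workers report back in every step.
The leader records the tasks reported and drops silent workers.

\item[Handover.]
At the end of the period, each leader sends its knowledge to its roster.
\end{description}

A period is \emph{calm} for network $q$ if the population stays in $(q,dq]$, at most $n/d^5$ processors crash, and nobody has halted before its end.

\begin{lemma}\label{l:simulate}
The steps of the calm periods of network $q$ form a run of the abstract network, in which the weight of a step is the population at the end of its period.
In any execution, the number of messages sent by the network is $\cO(pT)$ plus a constant times the work.
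\end{lemma}

\begin{proof}
Two live processors that complete the roll call of $u$ have heard each other.
So each node has at most one acting leader.

Consider a calm period.
Call a simulated node \emph{perfect} if its circle begins with at most $d^{12}$ live processors and suffers no crash.
The average number of live processors in a circle is at most $3d^4\cdot dq/n=\cO(d^{11})$, and crashes affect at most $3n/d$ circles.
Thus all but $\cO(n/d)$ nodes are perfect.
The rosters of a perfect node list exactly the live processors of its circle, so adjacent perfect nodes agree on their leaders.

Let $Q$ be the final population and let $\kappa=\lfloor Q/(2n)\rfloor$.
Then $\max\{d^5,Q/(4n)\}\le\kappa\le d^8$.
By the end of pass $\kappa$, at most $Q/2$ processors have been accepted.
So at least $q/2$ survivors have been refused, in this pass, by every perfect node on their lists.
By Lemma~\ref{l:lists}, all but $\cO(n/d)$ nodes are perfect and have at least $\kappa$ workers.
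Declare the other nodes faulty throughout the period.
The non-faulty nodes carry out the steps as specified.
They also retain their knowledge, because the leader in a later period received the handover of each earlier period in which the node was non-faulty.

We turn to messages, in an arbitrary period.
The processors of a segment that proceed to the next size have all heard each other, so there are at most $d^{12}$ of them.
The roll call of a circle $C$ thus takes $\cO(|C|d^{13})$ messages, and all roll calls take $\cO(pd^{17})$.
Recruitment and handover take fewer.
Over all periods this is $\cO(pd^{17}\sqrt T\log\log p)=\cO(pT)$.
In a step, a leader and its workers send $\cO(1)$ messages per worker.
The sets of workers are disjoint, and each worker was live during the preceding step or recruitment.
First steps of periods therefore cost $\cO(p)$ each, and the other steps are paid for by the work.
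\end{proof}

\subsection{Notification and halting}

Halted processors are charged until termination, so we must control how far apart processors halt.
Let $K\ge2$ be a constant with $p/T^{K-1}\le q_0$.
Each network has jobs $0,1,\dots,K$.
Job $0$ consists of the original tasks.
For $\gamma\ge1$, the $x$th task of job $\gamma$ is to send the number $\gamma$ to processor~$x$.
The \emph{grade} of a processor is the largest number it has received in this way, and is initially~$0$.

Leaders always work on job $0$.
A leader works on job $\gamma\ge1$ once it knows job $\gamma-1$ to be complete, either from its records or because its grade is at least~$\gamma$.
Consequently, when some processor has grade $\gamma\ge1$, the original tasks are complete and every live processor that has not halted has grade at least $\gamma-1$.

\begin{lemma}\label{l:progress}
There is a constant $c_1$ with the following property.
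Suppose that nobody halts before the end of round $H$, and that the population is then $Q>q_0$.
All live processors have grade $K$ at that time, provided that either
\begin{itemize}
\item[\rm(i)] the work so far is at least $c_1(t+pT)$, or
\item[\rm(ii)] all live processors had positive grades in some round $\tau$ with $H\ge2\tau+c_1(T+p/Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $q$, at most $\cO(dq\cdot d^5/n)=\cO(d^{12})$ periods begin with population in $(q,dq]$ and contain more than $n/d^5$ crashes.
So up to round $H$, all but $\cO(d^{12})=o(\sqrt T)$ periods are complete and calm for some network.
Roll call, recruitment and handover take $\cO(d^{11})=o(\sqrt T)$ rounds.
Hence the number of steps of a calm period is proportional to its length, and their weight is proportional to its work.

In case (i), let $W$ be the work so far.
The population never grows, so one period contributes at most $2(W+pT)/\sqrt T$ to~$W$.
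Some network therefore has calm steps of total weight $\Omega(W)$.
A shortest sequence of at least $T$ steps with weight at least $2t$ has weight $\cO(t+pT)$, and it is a stage for every job.
So this network has $\Omega(c_1)$ stages.
Apply Proposition~\ref{p:job} to jobs $0,\dots,K$ in turn.
This is possible because, by (C2), once a job is public every node of $G_s$ works on the next one.

In case (ii), every period up to round $H$ has length at most $2H/\sqrt T$.
Some network therefore has $\Omega(H)$ calm steps after round $\tau$, each of weight at least~$Q$.
These form $\Omega(c_1)$ stages for jobs $1,\dots,K$, which have at most $2p$ tasks each.
All leaders work on job $1$ in these steps, and we conclude in the same way.
\end{proof}

\paragraph{The halting rule.}
Let $0\le i\le K-2$.
A processor whose grade first becomes at least $K-i$ in round $\tau$ sets the deadline $2\tau+2c_1T^{i+1}$.
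It halts at the end of the round of its earliest deadline, if that round falls within the procedure.

\begin{proposition}\label{p:teams}
For a suitable $\tau_0$, procedure \textsc{Teams} has effort $\cO(t+pT)$.
At its end, either the algorithm has terminated or the population is at most~$q_0$.
If any processor halts, then all tasks are complete and all live processors know this.
\end{proposition}

\begin{proof}
The last statement holds because halting requires grade at least~$2$.

Call a round of the procedure \emph{crowded} if it precedes termination and ends with population above~$q_0$.
We first show that crowded rounds contribute at most $c_2(t+pT)$ work, where the constant $c_2$ does not depend on the constant factor in~$\tau_0$.
Let $W(\tau)$ be the work up to round $\tau$, and note that $W(2\tau)\le2W(\tau)$.
If all live processors have grade $K$ in round $\tau_1$, then the work of the whole procedure is at most
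\begin{equation}\label{e:finish}
2W(\tau_1)+2c_1pT .
\end{equation}
By Lemma~\ref{l:progress}(i), the crowded rounds up to the first halt, or all crowded rounds if nobody halts, therefore contribute $\cO(t+pT)$.

Suppose that the first halt occurs in a crowded round $H=2\tau+2c_1T^{i+1}$.
In round $\tau$, all live processors had grade at least $K-i-1\ge1$.
If the population after round $H$ is at least $p/T^{i+1}$, then Lemma~\ref{l:progress}(ii) lets us apply~\eqref{e:finish} with $\tau_1=H$.
Otherwise $p/T^{i+1}>q_0$, and so $i+1\le K-2$.
Every live processor then has a deadline no later than $2\tau+2c_1T^{i+2}$.
The work after round $H$ is at most $(p/T^{i+1})\cdot2c_1T^{i+2}=2c_1pT$.
This establishes the bound $c_2(t+pT)$.

Set $\tau_0=\lfloor c_2(t+pT)/q_0\rfloor+1$.
Then not all rounds can be crowded, which gives the second statement.
The rounds that are not crowded contribute at most $p+q_0\tau_0=\cO(t+pT)$ work.
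Lemma~\ref{l:simulate} bounds the messages.
\end{proof}

\section{An Algorithm for Few Survivors}
\label{sec:few}

When few processors remain, polylogarithmic overhead per survivor is affordable.
We still cannot run gossip on all $p$ identifiers, because too many messages would go to crashed processors.
The survivors must first find each other.
The exponents hidden in $\plog$ in this section are absolute constants.

\subsection{Groups}

A \emph{group} is a set of processors with distinct positive integer \emph{names} of magnitude $\cO(p)$.
Each live member has a \emph{directory} of correct name--identifier pairs that includes all live members.
Directories may differ.
In an \emph{exchange}, every surviving member learns the input of every surviving member.

\begin{lemma}\label{l:group}
If all names in the directories are at most $\nu$, then an exchange takes a fixed number $\plog$ of rounds and $\nu\plog$ messages.
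The members need not know~$\nu$.
With $\cO(\log p)$ exchanges, a group can be renamed so that all names in its directories are at most twice the number of members that were live at the start.
\end{lemma}

\begin{proof}
Run instances of Fact~\ref{f:gossip} for $N=1,2,4,\dots$ in parallel, with names as identifiers.
A member joins instance $N$ if its name is at most $N$ and its directory contains a name above $N/2$.
Names that do not join act as initially crashed processors.
Messages to names missing from the sender's directory are omitted, since no live member has such a name.
All survivors join the smallest instance that accommodates all their names.
Only instances with $N<2\nu$ send messages.

To rename, the members descend a complete binary tree with at least $p$ leaves, exchanging their positions at each depth.
A member computes its rank, by identifier, among those it has heard to be at its vertex.
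It goes left if this rank is at most the number of leaves of the left subtree, and right otherwise.
By induction, no vertex receives more members than it has leaves.
For the left child this holds because those going left have heard each other.
For the right child it holds because a computed rank is at most the rank among all members that reached the parent.
The leaves reached are thus distinct, and they serve as the new names.
Everybody goes left as long as the left subtree has room for all, which gives the bound.
A last exchange builds the new directories.
\end{proof}

\subsection{Allocating items}

Let a group have $N\le p^{\cO(1)}$ \emph{items} to perform.
It proceeds in iterations, which are divided into \emph{epochs}.
Within an epoch, all members run the same number, at most $p^{\cO(1)}$, of \emph{agents}.
Agents have a fixed order.
Take a binary tree of depth $h=\cO(\log p)$ whose leaves list a first copy of all items, then a second copy, and so on, with at least as many copies as there can be agents.
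An iteration has three parts.
\begin{enumerate}
\item
The members exchange all their records of performed items.
The \emph{view} of a member is the set of items for which it then has no record.
\item
The agents descend the tree, with one exchange of positions at each depth.
An agent goes left if its rank among the agents heard to be at its vertex is at most the number of leaves of the left subtree whose items are in its view.
Otherwise it goes right.
\item
Each agent performs and records the item of its leaf, if this item is in its view.
\end{enumerate}
An iteration is \emph{active} if some view is nonempty.
The active iterations form an initial segment of the execution.
Let $A_\varphi$ be the number of agents at the start of epoch~$\varphi$.

\begin{lemma}\label{l:allocate}
The number of agents, summed over the active iterations, is at most $N+\cO(\log^2p)\sum_\varphi A_\varphi$, where $\varphi$ ranges over the epochs that contain an active iteration.
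\end{lemma}

\begin{proof}
Consider an active iteration.
An agent is \emph{lasting} if its processor completes the next exchange of records.
Let $Q$ agents be lasting and let $c$ be the number of the others.
Let $U$ and $U'$ be the union and the intersection of the views of the lasting agents, and let $e=|U\setminus U'|$.
All later views are contained in $U'$ and omit the items performed by lasting agents.

A processor contributes to $c$ in at most two iterations.
An item contributes to $e$ at most once, and only if an agent that was not lasting performed it earlier.
Summing over active iterations, we obtain
\begin{equation}\label{e:ce}
\textstyle\sum e\le\sum c\le2\sum_\varphi A_\varphi .
\end{equation}
An iteration with $Q=0$ or $U'=\emptyset$ is the last active one, and we may disregard it.

Call the first $Q$ leaves with items in $U'$ the \emph{targets}.
They lie in the first $\kappa=\lceil Q/|U'|\rceil$ copies.
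We claim that
\begin{equation}\label{e:targets}
\text{lasting agents reach at least $Q-h(c+\kappa e)$ distinct targets.}
\end{equation}
For a tree vertex, let $a$ be the number of targets below it.
Let $x$ and $c'$ be the numbers of lasting and other agents that reach it.
Its \emph{deficit} is $(a-x)^+$; the root has deficit zero.
Let $\ell$ and $\ell'$ be the numbers of leaves of its left subtree with items in $U$ and in $U'$, respectively.
The $j$th lasting agent at the vertex computes a rank between $j$ and $j+c'$.
So at least $\min\{x,\ell'\}-c'$ and at most $\ell$ lasting agents go left.

If the right subtree has no target, then $a\le\ell'$, and the deficits of the children add up to at most $(a-x)^++c'$.
Otherwise the left subtree has exactly $\ell'$ targets and lies within the first $\kappa$ copies.
The deficits of the children then add up to at most
\[
(\ell'-x)^++c'+(a-\max\{x,\ell'\})^++(\ell-\ell')=(a-x)^++c'+(\ell-\ell').
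\]
So the total deficit grows by at most $c+\kappa e$ at each depth, which proves~\eqref{e:targets}.

If $|U'|\ge Q$, then $\kappa=1$, and $Q$ exceeds the number of distinct items performed by lasting agents by at most $h(c+e)$.
By~\eqref{e:ce}, such iterations contribute at most $N+\cO(h)\sum A_\varphi$.
The other iterations with $c\ge Q/(4h)$ contribute $\cO(h)\sum A_\varphi$.

In each remaining iteration, $\kappa\le2Q/|U'|$.
Either $e\ge|U'|/(8h)$, or by~\eqref{e:targets} lasting agents reach $Q/2$ targets and so perform at least $|U'|/4$ items.
In both cases $|U|$ shrinks by a factor $1-\Omega(1/h)$.
There are only $\cO(\log^2p)$ such iterations.
\end{proof}

We use Lemma~\ref{l:allocate} twice, first for tasks and then for finding survivors.

\begin{proposition}\label{p:finish}
Let $q\le p$ be known.
A group with at most $q$ live members and with names at most $2q$ can perform $t$ tasks and halt with effort $\cO(t+q\plog)$.
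If all members initially know the tasks to be complete, they halt within $\plog$ rounds.
\end{proposition}

\begin{proof}
Split the tasks into $N=\lceil q\lg^2p\rceil$ items of at most $\lceil t/N\rceil$ tasks each.
Use one epoch with one agent per member, and rename after every iteration.
A member that enters an exchange of records knowing all tasks to be complete announces this, and halts after the exchange.
All views are then empty.
So nobody halts before the active iterations are over, and everybody halts within $\cO(1)$ further iterations.

By Lemma~\ref{l:allocate}, the populations at the starts of iterations add up to $\cO(N)$.
An iteration takes $\lceil t/N\rceil+\plog$ rounds.
By Lemma~\ref{l:group}, the first iteration sends $q\plog$ messages, and each later one sends $\plog$ messages per member that was live at the start of the preceding iteration.
The effort is $\cO(t+N\plog)$.
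\end{proof}

\begin{proposition}\label{p:discover}
Any set of at most $q$ processors that start together can form one group, with names at most $2q$, in a fixed number $\plog$ of rounds and with $\cO(pT+q\plog)$ messages.
\end{proposition}

\begin{proof}
Arrange the identifiers in a tree of intervals, with arity at most $\lceil\lg p\rceil$ and depth $\cO(T)$.
We form a group for each interval, level by level, beginning with singletons.
Within an interval the children are merged one at a time, on a fixed schedule.

Let $X$ be the group of the children merged so far, and let $Y$ be the group of the next child interval~$I$.
Either group may be empty.
Group $X$ treats the $N=|I|$ identifiers of $I$ as items.
To perform item $y$, an agent \emph{probes} $y$ by sending its directory, and waits one round for $y$ to reply with its own.
The record includes the reply, if there is one.
The agents of a processor probe in parallel.
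There are epochs $\varphi=0,\dots,\lceil2\lg p\rceil$, each with $L=\lceil\lg^3p\rceil$ iterations and $2^\varphi$ agents per member, followed by a final exchange of records.

Let $\psi$ be the last epoch with an active iteration, if any.
Each iteration of an epoch $\varphi<\psi$ has at least $A_{\varphi+1}/2$ agents.
Lemma~\ref{l:allocate} gives
\[
\frac L2\sum_{\varphi=1}^{\psi}A_\varphi\le N+\cO(\log^2p)\sum_{\varphi=0}^{\psi}A_\varphi ,
\]
and hence $\sum_{\varphi\le\psi}A_\varphi=\cO(N/L+A_0)$.
By the same lemma, there are $\cO(|I|+A_0\log^2p)$ probes.
Moreover $2^\psi\le A_\psi=\cO(p)$, so the last epoch has no active iteration.

Suppose that $x\in X$ and $y\in Y$ both survive.
Then $x$ has a record for item $y$, and this record contains the directory of~$y$.
Also, $y$ has received a directory of $X$, which lists~$x$.
Replace each name $\nu$ by $2\nu-1$ in $X$ and by $2\nu$ in $Y$, and let each processor unite the directories it has.
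The result is a single group, which we rename.

All names used within an interval are at most four times its number of participants.
At each level, a participant is involved in $\cO(\log p)$ merges, and each identifier is an item in at most one.
A level thus costs $\cO(p+q\plog)$ messages and $\plog$ rounds.
\end{proof}

\section{An Algorithm of Optimal Effort}
\label{sec:effort}

Let $c$ be a constant such that the factors $\plog$ in Propositions~\ref{p:finish} and~\ref{p:discover} are at most $\lg^cp$.
Choose the constant $J$ so that $q_0=p/d^J\le p/\lg^cp$.
Algorithm \textsc{Optimal-Effort} is as follows.

If $t\ge p\lg^cp$, then the processors form a group with their identifiers as names, and apply Proposition~\ref{p:finish} with $q=p$.
Otherwise they add dummy tasks if needed to make $t\ge p$, and execute three parts.
\begin{description}
\item[\sc Part-One.] Run procedure \textsc{Teams}.
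\item[\sc Part-Two.] The processors that have not halted form a group, by Proposition~\ref{p:discover}.
\item[\sc Part-Three.] This group applies Proposition~\ref{p:finish} with $q=q_0$.
\end{description}

\begin{theorem}\label{thm:main}
Algorithm \textsc{Optimal-Effort} is a constructive deterministic solution of \DA\ for $p$ processors and $t$ tasks, in the model of Section~\ref{sec:model}.
For any unknown number $f<p$ of crashes, its effort is $\cO(t+p\log p/\log\log p)$.
\end{theorem}

\begin{proof}
If $t\ge p\lg^cp$, then Proposition~\ref{p:finish} gives correctness and effort $\cO(t)$.

Otherwise \textsc{Part-One} has effort $\cO(t+pT)$, by Proposition~\ref{p:teams}.
If the algorithm terminates in this part, then some processor has halted, and so the tasks are complete.
If it does not, then at most $q_0$ processors are live, halted ones included.
\textsc{Part-Two} then has effort $\cO(pT+q_0\lg^cp)=\cO(pT)$.
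\textsc{Part-Three} completes the tasks and halts its participants with effort $\cO(t+p)$.
If some processor halted in \textsc{Part-One}, then all participants know that the tasks are complete, and \textsc{Part-Three} lasts at most $\lg^cp$ rounds.
The processors that halted earlier thus add only $\cO(p)$ work.

The graphs, lists, tokens, labels and trees have size polynomial in $p$.
They are given by the formulas above and by Facts~\ref{f:lps} and~\ref{f:guv}.
Together with Fact~\ref{f:gossip}, this makes the algorithm constructive.
\end{proof}

For $t\ge p$, every deterministic algorithm that tolerates $p-1$ crashes has work $\Omega(t+p\log p/\log\log p)$, however many messages it sends~\cite{CK04,GRS}.
So for $t\ge p$ the optimal work and the optimal effort are both $\Theta(t+p\log p/\log\log p)$.

Finally we show that, for $t=p$, optimal work requires a superlinear number of messages.

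\begin{theorem}\label{thm:lower}
Let $t\ge p$ and $D\ge2$.
A deterministic algorithm that solves \DA\ under up to $p-1$ crashes, and always sends at most $Dp$ messages, has work $\Omega(p\log p/\log D)$.
\end{theorem}

\begin{proof}
Let the adversary crash any processor to which more than $2D$ messages are delivered in one round, before it acts on them.
Fewer than $p/2$ processors crash in this way.
Otherwise, stopping after $\lceil p/2\rceil$ crashes would give an execution with more than $Dp$ messages.

Let $v$ be a survivor, and let it halt in round~$\tau$.
At most $(2D+1)^\tau$ processors, $v$ included, are connected to $v$ by chains of messages sent in increasing rounds up to~$\tau$.
Form a second execution in which every processor other than $v$ crashes just after its last message on such a chain, or at the start if it has none.
By induction on rounds, the messages on these chains are unchanged, so $v$ again halts in round~$\tau$.
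At most $\tau(2D+1)^\tau$ tasks are performed in this execution.
Correctness requires $\tau(2D+1)^\tau\ge p$, and so $\tau=\Omega(\log p/\log D)$.
The first execution has work at least $\tau p/2$.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:end}

For $t\ge p$ and up to $p-1$ crashes, the deterministic effort complexity of \DA\ is $\Theta(t+p\log p/\log\log p)$, and a constructive algorithm attains it.
Up to a constant factor, counting messages adds nothing to the cost that work alone already imposes.

Two questions remain.
First, Theorem~\ref{thm:lower} shows that optimal work for $t=p$ requires $p(\log p)^{\Omega(1)}$ messages, while our bound is $\cO(p\log p/\log\log p)$.
We do not know whether $\cO(p\log^\varepsilon p)$ messages suffice for every $\varepsilon>0$.
Second, our messages carry whole sets of records.
It is open whether the same effort can be reached with messages of logarithmic length, as used in~\cite{FG}.

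\end{document}
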